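# NEWTON-LIKE COMPLEXITY AND QUADRATIC CONVERGENCE UNDER THE ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract** Memory gradient methods, like many line search methods, converge globally because their directions stay within a fixed acute angle of the steepest descent direction. This angle condition is commonly regarded as an obstacle to fast convergence. We show that, however small the angle, it is compatible with the complexity of regularized Newton methods. For nonconvex functions that are bounded below and have a Lipschitz continuous Hessian, we give a method that keeps the condition at every iteration and reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, which is the optimal order. Its convergence is Q-quadratic whenever its limit has a positive definite Hessian. If the gradient is also Lipschitz continuous, a matrix-free method needs $O(\varepsilon^{-7/4})$ evaluations. If Lipschitz continuous third derivatives are available as well, $O(\varepsilon^{-4/3}\log(1/\varepsilon))$ iterations suffice in the oracle model. Finally, we determine the best reduction of the gradient norm that the condition allows on convex functions.

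**Keywords:** Nonlinear programming, angle condition, nonmonotone line search, conjugate residual method, worst-case complexity, quadratic convergence.

## 1. Introduction

We study the problem
$$\text{minimize } f(x),\qquad x\in\mathbf R^n, \tag{1.1}$$
where $f$ is smooth and need not be convex. Line search methods generate iterates
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1.2}$$
We write $f_k$, $g_k$ and $H_k$ for the value, gradient and Hessian of $f$ at $x_k$. The classical way to secure global convergence is the *angle condition*
$$-g_k^Td_k\ge c\,\|g_k\|\|d_k\|,\qquad c=\cos\theta\in(0,1). \tag{1.3}$$

Narushima [15] proposed a memory gradient method in order to accelerate steepest descent. He showed that its directions satisfy (1.3) with $\theta=45^\circ$, and deduced global convergence under the nonmonotone line search of Grippo et al. [8]. We use the following form of that search, with $\delta\in(0,1/2)$ and an integer $\bar M\ge0$.

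**Algorithm 1.1 (Nonmonotone Line Search)**

*Step 0.* Set $F_k=\max\{f_{k-j}:0\le j\le\min(k,\bar M)\}$ and $\alpha=1$.

*Step 1.* If $f(x_k+\alpha d_k)\le F_k+\delta\alpha g_k^Td_k$, return $\alpha_k=\alpha$.

*Step 2.* Halve $\alpha$ and go to Step 1.

For $\bar M=0$ the test is the Armijo condition.

The analysis in [15] gives no gain over steepest descent, and its experiments show no clear sign of superlinear convergence. It is natural to suspect (1.3) itself. On an ill-conditioned problem the Newton direction can be almost orthogonal to the gradient, and this is one reason why Nocedal and Wright [17, Section 3.2] advise against angle tests. We therefore ask how fast a method can be if it keeps (1.3) with a constant $c$ that does not depend on the problem.

Let $K_\varepsilon$ be the first index with $\|g_k\|\le\varepsilon$. Cartis et al. [4] showed that steepest descent and Newton's method can need essentially $\varepsilon^{-2}$ iterations, even when the Hessian is Lipschitz continuous. Regularization methods, which ignore (1.3), need $O(\varepsilon^{-3/2})$ iterations with second derivatives [16] and $O(\varepsilon^{-4/3})$ with third derivatives [2]. These orders are optimal [3]. With gradients only, the best known dimension-free order is $\varepsilon^{-7/4}$ [9].

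For every $c\in(0,1)$ and for $f$ bounded below, we prove the following bounds for methods that keep (1.3).

| Information used | Lipschitz continuous derivatives | Bound |
|---|---|---|
| Gradients and Hessian-vector products, or gradients only | first, second | $O(\varepsilon^{-7/4})$ evaluations (Theorem 3.1, Corollary 3.1) |
| Hessians | second | $O(\varepsilon^{-3/2})$ iterations (Theorem 3.2) |
| Third derivatives | first, second, third | $O(\varepsilon^{-4/3}\log(1/\varepsilon))$ iterations (Theorem 4.1) |

The second method converges Q-quadratically if its iterates tend to a point with positive definite Hessian (Theorem 3.3). The condition does have a cost: on convex functions, the best reduction of the gradient norm that $k$ steps can guarantee without leaving the initial level set is exactly $c^k$ (Theorem 3.4).

The underlying observation is that, when (1.3) cuts a Newton-type step short, the truncated step either reduces the gradient norm by a fixed factor or leads to a long step.

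Several earlier results are close to ours. Bergou et al. [1] obtain the order $\varepsilon^{-3/2}$ for a line search method by assuming that its Newton-type directions pass an angle test. Royer et al. [18] obtain the order $\varepsilon^{-7/4}$, up to logarithms, by a regularized Newton-CG method. Dahito and Orban [5] use the conjugate residual method in line searches. Liu and Roosta [10] prove complexity bounds for a minimal residual Newton method under a further regularity assumption on the Krylov subspaces. None of these guarantees (1.3) with a prescribed $c$. Recently Liu et al. [11] obtained a nearly optimal first order bound with steepest descent directions and Chebyshev step sizes. Theirs is the closest result to Theorem 3.1. To our knowledge, the exponents $3/2$ and $4/3$ have not been reached before under a prescribed angle.

Section 2 presents two methods, and Section 3 analyzes them. Third derivatives are treated in Section 4, and Section 5 concludes. The symbol $\|\cdot\|$ denotes the Euclidean norm and the norms induced by it.

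## 2. New Methods under the Angle Condition

The memory gradient directions of [15] have the form $d_k=-\gamma_kg_k+\frac1m\sum_{i=1}^m\beta_{ki}d_{k-i}$, and the stronger results there use a bound $\|d_k\|\le C\|g_k\|$. We must give up this bound. Indeed, if $f$ is linear with slope $2\varepsilon$ on an interval of length $1/\varepsilon$, then such a method needs on the order of $\varepsilon^{-2}$ steps to cross it. Our methods thus share the angle condition and the line search of [15], but not its formula for $d_k$.

The first method applies a memory gradient recursion to the quadratic model. The recursion is the conjugate residual method of Stiefel [19]. If it does not finish in $m$ steps, we average its residuals.

**Algorithm 2.1 (Conjugate Residual Direction)**

*Step 0.* Given $g\ne0$, a symmetric matrix $H$, an integer $m\ge1$ and $\ell>0$. Set $r_0=g$, $s_0=0$ and $j=0$.

*Step 1.* If $\|r_j\|\le c\|g\|$, return $d=\min\{1,\ell/\|s_j\|\}\,s_j$.

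*Step 2.* If $j=m$, return $d=-\ell u/\|u\|$, where $u=\frac1m\sum_{i<m}r_i$.

*Step 3.* Compute $\rho_j=r_j^THr_j$. If $\rho_j\le0$, return $d=-\ell r_j/\|r_j\|$.

*Step 4.* Set $p_j=-r_j+(\rho_j/\rho_{j-1})p_{j-1}$ (with $p_0=-r_0$) and
$$a_j=\rho_j/\|Hp_j\|^2,\qquad s_{j+1}=s_j+a_jp_j,\qquad r_{j+1}=r_j+a_jHp_j .$$
Increase $j$ by one and go to Step 1.

Since $Hp_j$ can be updated from $Hr_j$, the algorithm uses at most $m$ products with $H$ and stores a fixed number of vectors. The next lemma shows that the residual tolerance $c$ is also an angle constant, whatever the spectrum of $H$.

**Lemma 2.1** *Algorithm 2.1 is well defined, and its output satisfies $0<\|d\|\le\ell$ and*
$$-g^Td\ge c\|g\|\|d\|,\qquad d^THd\le\max\Big\{-g^Td,\ \frac{\|H\|\,\|d\|^2}{c^2m^2}\Big\}. \tag{2.1}$$
*If $\|d\|<\ell$, then $\|g+Hd\|\le c\|g\|$.*

**Proof.** We first recall the standard relations
$$r_j^THp_i=0,\qquad r_j^THr_i=0,\qquad (Hp_j)^THp_i=0\qquad(i<j). \tag{2.2}$$
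Suppose that they hold up to $j$ and that $\rho_j>0$. Then $r_j^THp_j=-\rho_j$, so $Hp_j\neq0$ and $r_{j+1}^THp_i=0$ for $i\le j$. The second relation follows because $r_i$ is a combination of $p_0,\dots,p_i$. Since $Hp_i=(r_{i+1}-r_i)/a_i$, the product $(Hr_{j+1})^THp_i$ vanishes for $i<j$ and equals $\rho_{j+1}/a_j$ for $i=j$. This gives the third relation.

The first relation in (2.2) yields
$$r_i^Tr_j=\|r_j\|^2\qquad(i\le j). \tag{2.3}$$
Every output has the form $d=-\sum_iw_ir_i$, where the weights $w_i\ge0$ are not all zero and each residual that occurs satisfies $\|r_i\|>c\|g\|$. Hence $d\ne0$ and
$$-g^Td=\sum_iw_i\|r_i\|^2\ge c\|g\|\sum_iw_i\|r_i\|\ge c\|g\|\|d\|.$$

At Step 1, (2.3) gives $r_j^Ts_j\le0$. As $r_j=g+Hs_j$, this means $s_j^THs_j\le-g^Ts_j$, and therefore $d^THd\le-g^Td$. At Step 3 we have $d^THd\le0$.

At Step 2, (2.2) and (2.3) give
$$\rho_i+\rho_{i+1}=(r_i-r_{i+1})^TH(r_i-r_{i+1})\le\|H\|\big(\|r_i\|^2-\|r_{i+1}\|^2\big).$$
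The numbers $\rho_0,\dots,\rho_{m-1}$ are positive. Summing over $i\le m-2$, we obtain
$$m^2u^THu=\sum_{i<m}\rho_i\le\|H\|\|g\|^2,$$
which is obvious if $m=1$. Moreover $\|u\|\ge c\|g\|$ by (2.3). This proves (2.1).

Finally, $\|d\|<\ell$ occurs only if Step 1 returns $d=s_j$. □

**Algorithm 2.2 (Matrix-Free Method)**

*Step 0.* Given $x_0$ and arbitrary constants $b_1,b_2>0$. Set $k=0$.

*Step 1.* If $\|g_k\|\le\varepsilon$, stop. Otherwise compute $d_k$ by Algorithm 2.1 with $g=g_k$, $H=H_k$, $\ell=b_1\|g_k\|^{1/2}$ and $m=m_k=\lceil b_2\|g_k\|^{-1/4}\rceil$.

*Step 2.* Compute $\alpha_k$ by Algorithm 1.1 and $x_{k+1}$ by (1.2). Increase $k$ by one and go to Step 1.

The second method uses the whole Hessian. Marquardt [12] observed that shifting a positive definite matrix turns the Newton-type direction toward $-g$. We use the corresponding curve of trust region steps [14], which consists of pairs $(s,\sigma)$ with
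$$(H+\sigma I)s=-g,\qquad\sigma\ge\sigma_0=\max\{0,-\lambda_{\min}(H)\}. \tag{2.4}$$
The curve starts at $\sigma=\infty$, where $s\to0$ along $-g$, and $\sigma$ decreases to $\sigma_0$. If $s$ remains bounded, it has a limit $\bar s$. In that case the curve ends at $(\bar s,0)$ if $\sigma_0=0$. If $\sigma_0>0$, it continues as $(\bar s+tv,\sigma_0)$, $t\ge0$, where $v$ is an eigenvector for $\lambda_{\min}(H)$.

Let $L_2>0$ be a Lipschitz constant of the Hessian, and put $\bar c=\cos(\theta/2)$ and $\eta=(1+\bar c)/2$.

**Algorithm 2.3 (Second Order Method)**

*Step 0.* Given $x_0$. Set $k=0$.

*Step 1.* If $\|g_k\|\le\varepsilon$, stop.

*Step 2.* If $H_k$ is positive definite, let $\lambda_k$ be its smallest eigenvalue and $v_k$ a corresponding unit eigenvector, and form
$$s_k^N=-H_k^{-1}g_k,\qquad \zeta_k=\frac{L_2\|s_k^N\|^2}{\sin(\theta/4)},\qquad \hat d_k=s_k^N+\frac{\zeta_k}{\lambda_k}v_k .$$
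If $\hat d_k$ satisfies (1.3), the Armijo condition with $\alpha=1$, and $\|\nabla f(x_k+\hat d_k)\|\le\|g_k\|/2$, set $d_k=\hat d_k$ and go to Step 4.

*Step 3.* Set $\ell=(\|g_k\|/L_2)^{1/2}$. Follow the curve (2.4) for $g_k,H_k$ to the first point $(s,\sigma)$ at which $\|s\|=\ell$, or $s$ makes the angle $\theta/2$ with $-g_k$, or the curve ends. Set
$$d_k=\begin{cases}s&\text{if }\sigma\|s\|\le\eta\|g_k\|,\\ \max\{\ell,\sigma/L_2\}\,s/\|s\|&\text{otherwise.}\end{cases}$$

*Step 4.* Compute $\alpha_k$ by Algorithm 1.1 with $\bar M=0$ and $x_{k+1}$ by (1.2). Increase $k$ by one and go to Step 1.

Every $d_k$ satisfies (1.3) by construction. Step 2 misses the Newton point on purpose. It makes the next gradient nearly an eigenvector of the Hessian, so that the next Newton direction passes the angle test.

## 3. Convergence Analysis

Each result states which of the following conditions it uses.

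**Assumption 3.1**

(A0) $\Delta=f(x_0)-\inf f$ is finite.

(A1) $\nabla f$ is $L_1$-Lipschitz continuous on $\mathbf R^n$.

(A2) $\nabla^2f$ is $L_2$-Lipschitz continuous on $\mathbf R^n$.

(A3) $\nabla^3f$ is $L_3$-Lipschitz continuous on $\mathbf R^n$.

No constant in our complexity bounds depends on $n$. Under (A0) and (A1),
$$f(x)\le f(x_0)\quad\text{implies}\quad\|\nabla f(x)\|\le\bar G=(2L_1\Delta)^{1/2}. \tag{3.1}$$

**Lemma 3.1** *Suppose that* (A2) *holds. Let $e$ be a unit vector with $A=-g_k^Te\ge c\|g_k\|$, and put $h=e^TH_ke$. Then $f(x_k+te)\le f_k-\delta At$ for every $t>0$ that satisfies either*

(a) *$th\le A$ and $L_2t^2\le3(1-2\delta)c\|g_k\|$, or*

(b) *$L_2t\le-3h$.*

**Proof.** Both cases follow from $f(x_k+te)\le f_k-At+ht^2/2+L_2t^3/6$. □

We count separately the iterations that reduce $f$ and those that reduce $\|g_k\|$. This device is known from regularized Newton methods [7, 13].

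**Theorem 3.1** *Suppose that* (A0)–(A2) *hold. Every direction of Algorithm 2.2 satisfies* (1.3)*, and $K_\varepsilon=O(\varepsilon^{-3/2}\log(1/\varepsilon))$ as $\varepsilon\to0$. The total number of function values, gradients and Hessian-vector products is $O(\varepsilon^{-7/4})$.*

**Proof.** Condition (1.3) follows from Lemma 2.1. Write $G=\|g_k\|>\varepsilon$ and define
$$\vartheta=\min\left\{\frac{b_1}2,\ \frac{c^3b_2^2}{L_1},\ \sqrt{\frac{3(1-2\delta)c}{L_2}},\ \sqrt{\frac{1-c}{L_2}}\right\}.$$
If $t\le\min\{\|d_k\|,\vartheta\sqrt G\}$, then $L_1t/(c^2m_k^2)\le cG$. By (2.1) and Lemma 3.1(a), a step of length $t$ along $d_k$ satisfies the Armijo condition. In particular, each line search makes at most $2+\log_2(b_1/\vartheta)$ trials.

Call iteration $k$ *short* if $\|d_k\|\le\vartheta\sqrt G$, and *long* otherwise. In a short iteration we have $\alpha_k=1$ and $f_{k+1}\le f_k$. Since $\|d_k\|<\ell$, Lemma 2.1 gives
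$$\|g_{k+1}\|\le cG+\frac{L_2}2\|d_k\|^2\le qG,\qquad q=\frac{1+c}2<1. \tag{3.2}$$
In a long iteration the step length is at least $\vartheta\sqrt G/2$, so (1.3) gives
$$f_{k+1}\le F_k-D,\qquad D=\delta c\vartheta\varepsilon^{3/2}/2 .$$

The sequence $\{F_k\}$ is non-increasing. Hence, if iteration $k$ is long, induction gives $f_j\le F_k-D$ for all $k<j\le K_\varepsilon$. The reference value has therefore fallen by $D$ after $\bar M+1$ iterations. Considering every $(\bar M+1)$-th long iteration, we see that the number $K^L$ of long iterations is at most $(\bar M+1)\Delta/D$.

The short iterations form at most $K^L+1$ consecutive runs. By (3.1) and (3.2), each run has length at most $1+\log(\bar G/\varepsilon)/\log(1/q)$. This proves the bound on $K_\varepsilon$.

Within a run, the gradient norm $i$ iterations before the last one is at least $\varepsilon q^{-i}$. The sum of $m_k$ over the run is thus at most its length plus $b_2\varepsilon^{-1/4}/(1-q^{1/4})$. A long iteration uses at most $1+b_2\varepsilon^{-1/4}$ products. The total is $O(\varepsilon^{-7/4})$. □

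Algorithm 2.2 needs no Lipschitz constant, no regularization of the Hessian and no eigenvalue computation. The products can also be replaced by gradient differences.

**Corollary 3.1** *Under* (A0)–(A2)*, the conclusions of Theorem 3.1 hold for a variant that evaluates only $f$ and $\nabla f$, partly at auxiliary points, and stores $O(m_k)$ vectors.*

**Proof.** During iteration $k$, orthonormalize the vectors to be multiplied, obtaining $q_1,\dots,q_J$ with $J\le m_k$. For each new $q_j$ compute
$$w_j=\frac{\nabla f(x_k+hq_j)-g_k}{h},\qquad \tilde Hq_j=w_j+\sum_{i<j}(q_j^Tw_i-q_i^Tw_j)q_i,$$
where $h=\sqrt G/m_k$. These are exact products with one symmetric matrix $\tilde H$. To see this, extend the $q_j$ to an orthonormal basis. Put $q_i^T\tilde Hq_j=q_i^Tw_j$ for $j\le J$ and $i\ge j$, and keep the entries of $H_k$ when $i,j>J$.

Since $\|w_j-H_kq_j\|\le L_2h/2$, the Frobenius norm gives $\|\tilde H-H_k\|\le L_2\sqrt G$. Lemma 2.1 applies to $\tilde H$, whose norm is at most $L_1+L_2\bar G^{1/2}$. For $t\le\vartheta\sqrt G$, the Taylor estimates of the function value and the gradient gain the terms $L_2\vartheta Gt/2$ and $L_2\vartheta G$. A smaller $\vartheta$ absorbs both, and the counting is unchanged. □

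With the whole Hessian, the logarithmic factor in the iteration count disappears and (A1) is not needed.

**Theorem 3.2** *Suppose that* (A0) *and* (A2) *hold, and let $0<\varepsilon<\|g_0\|$. There is a constant $C$, depending only on $c$ and $\delta$, such that Algorithm 2.3 makes at most $C$ evaluations per iteration and*
$$K_\varepsilon\le1+C\left(\sqrt{L_2}\,\Delta\,\varepsilon^{-3/2}+\log\frac{\|g_0\|}{\varepsilon}\right). \tag{3.3}$$

**Proof.** Write $G=\|g_k\|=L_2\ell^2$ and $t_k=\alpha_k\|d_k\|$. Put $\vartheta=\min\{3(1-2\delta)c,\,1-\eta\}^{1/2}$. We claim that every iteration satisfies either
$$\|g_{k+1}\|\le\tfrac{1+\eta}2G \tag{3.4}$$
with $\alpha_k=1$, or
$$\|d_k\|\ge\vartheta\ell,\qquad t_k\ge\|d_k\|/C,\qquad\|g_{k+1}\|\le\big(1+4\|d_k\|^2/\ell^2\big)G. \tag{3.5}$$
A direction accepted in Step 2 satisfies (3.4). For a direction from Step 3, put $e=s/\|s\|$ and $A=-g_k^Te$. By (2.4),
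$$h=e^TH_ke=A/\|s\|-\sigma. \tag{3.6}$$

Suppose first that $\sigma\|s\|\le\eta G$, so that $d_k=s$. By (3.6) and Lemma 3.1(a), all lengths up to $\min\{\|s\|,\vartheta\ell\}$ are acceptable. If $\|s\|\le\vartheta\ell$, then $\alpha_k=1$ and $\|g_{k+1}\|\le\sigma\|s\|+L_2\|s\|^2/2$, which gives (3.4). Otherwise $t_k\ge\vartheta\ell/2\ge\vartheta\|d_k\|/2$. The vector $g_k+\alpha_kH_ks$ is a convex combination of $g_k$ and $-\sigma s$. Hence $\|g_{k+1}\|\le G+L_2\|d_k\|^2/2$, and (3.5) holds.

Suppose next that $\sigma\|s\|>\eta G$. Then $\sigma>0$, so the curve was stopped by its length or its angle. There are two cases.

- If $\|s\|=\ell$ and $\sigma\ell\le2G$, then $\|d_k\|\le2\ell$. By Lemma 3.1(a), all lengths up to $\vartheta\ell$ are acceptable.
- Otherwise $\sigma\|s\|>2G$ or $A=\bar cG$. Then (3.6) gives $h\le-\kappa\sigma$ with $\kappa=\min\{1/2,1-\bar c/\eta\}>0$. By Lemma 3.1, all lengths up to $\max\{\vartheta\ell,3\kappa\sigma/L_2\}$ are acceptable.

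In both cases $t_k\ge\|d_k\|/C$. Moreover,
$$\|H_ke\|\le\sigma+G/\|s\|\le3\sigma\le3L_2\|d_k\|,$$
so $\|g_{k+1}\|\le G+4L_2\|d_k\|^2$. This proves the claim, which also bounds the number of line search trials.

Put $\chi=\log(2/(1+\eta))>0$. The Armijo condition and (1.3) give
$$f_k-f_{k+1}\ge\delta cGt_k\ge\delta c\,\varepsilon^{3/2}L_2^{-1/2}\,t_k/\ell .$$
Since $\log(1+y^2)\le y$ for $y\ge0$, each of (3.4) and (3.5) implies, with a larger $C$,
$$\chi+\log\|g_{k+1}\|-\log\|g_k\|\le C\sqrt{L_2}\,\varepsilon^{-3/2}(f_k-f_{k+1}).$$
Summing over $k\le K_\varepsilon-2$ and using $\|g_{K_\varepsilon-1}\|>\varepsilon$, we obtain (3.3). □

Carmon et al. [3] proved the following lower bound. Every deterministic method needs $\Omega(\Delta L_p^{1/p}\varepsilon^{-(p+1)/p})$ evaluations on some function, of sufficiently large dimension, whose $p$-th derivative is $L_p$-Lipschitz continuous. Thus the leading term of (3.3) is optimal up to the constant $C$, even among methods that ignore (1.3).

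We turn to the local rate.

**Theorem 3.3** *Suppose that* (A0) *and* (A2) *hold. Let Algorithm 2.3 with $\varepsilon=0$ generate an infinite sequence that converges to a point $x^*$ at which $H_*=\nabla^2f(x^*)$ is positive definite. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

**Proof.** Theorem 3.2 gives $\nabla f(x^*)=0$. Let $\varphi_k$ be the angle between $s_k^N$ and $-g_k$, and consider only large $k$. We have $\hat d_k=s_k^N+O(\|s_k^N\|^2)$ and
$$\nabla f(x_k+\hat d_k)=\zeta_kv_k+e_k,\qquad\|e_k\|\le\frac{L_2}2\|\hat d_k\|^2\le\zeta_k\sin(\theta/4). \tag{3.7}$$
Since $\delta<1/2$, it follows that $\hat d_k$ is accepted whenever $\varphi_k\le3\theta/4$.

Suppose that $\hat d_k$ is accepted. By (3.7) and $\|\lambda_kH_k^{-1}\|=1$, both $g_{k+1}$ and $H_k^{-1}g_{k+1}$ make an angle of at most $\theta/4$ with $v_k$. As $H_k\to H_*$, we obtain $\varphi_{k+1}\le\theta/2+o(1)$. Hence one acceptance at a large index forces acceptance at all later ones. Then (3.7) gives $\|g_{k+1}\|=O(\|g_k\|^2)$, which is the assertion.

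It remains to exclude the case $\varphi_k>3\theta/4$ for all large $k$. In this case the whole curve (2.4) satisfies $\|s\|=O(\|g_k\|)=o(\ell)$, so it is stopped at the angle $\theta/2$, with some shift $\sigma_k$. By (3.6), $\sigma_k\|s\|\le\bar c\|g_k\|$. Thus $d_k=s$, $\alpha_k=1$ and
$$g_{k+1}=\sigma_k(H_k+\sigma_kI)^{-1}g_k+O(\|g_k\|^2).$$
The shifts are bounded, because the angle tends to zero as $\sigma\to\infty$. They are bounded away from zero, because $\varphi_k>3\theta/4$.

Let $Q(w)=w^TH_*w/\|w\|^2$, and take any subsequence along which $\sigma_k\to\sigma$ and $g_k/\|g_k\|\to w$. The vectors $w$ and $(H_*+\sigma I)^{-1}w$ make the angle $\theta/2$, so $w$ is not an eigenvector of $H_*$. The quotient $Q(w)$ is a weighted mean of the eigenvalues $\lambda$ of $H_*$. Multiplying the weights by the strictly decreasing function $(\lambda+\sigma)^{-2}$ strictly lowers this mean. Hence $Q(g_{k+1})-Q(g_k)$ has a negative limit along the subsequence. By compactness, $\limsup_k\,(Q(g_{k+1})-Q(g_k))<0$. This is impossible because $Q$ is bounded. □

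The next theorem determines what the angle condition does cost.

**Theorem 3.4** *Let $c\in(0,1)$.*

(a) *Let $f$ be convex, differentiable and bounded below, and let $g_0\neq0$. Then there are steps $d_k=x_{k+1}-x_k$ that satisfy* (1.3)*, $f_{k+1}\le f_k+c\,g_k^Td_k$ and $\|g_k\|=c^k\|g_0\|$ for all $k$.*

(b) *For every $K\ge1$ and $c'\in(0,c)$, there are a strictly convex quadratic on $\mathbf R^{K+1}$ and a nonstationary point $x_0$ with the following property. Every sequence whose steps satisfy* (1.3)*, and whose values satisfy $f_k\le f_0$, has $\|g_k\|\ge(c')^k\|g_0\|$ for all $k\le K$.*

**Proof.** (a) As in Ekeland's principle [6], let $d_k$ minimize the coercive function $f(x_k+d)+c\|g_k\|\|d\|$. Since $c<1$, we have $d_k\neq0$, and stationarity gives $\|g_{k+1}\|=c\|g_k\|$. By convexity and minimality,
$$g_k^Td_k\le f_{k+1}-f_k\le-c\|g_k\|\|d_k\|\le c\,g_k^Td_k .$$

(b) Fix $q\in(c',c)$ and choose $a\in\mathbf R^{K+1}$ with $\sum_{i>k}a_i^2=q^{2k}$ for $k=0,\dots,K$. Take $x_0=0$ and
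$$f(x)=a^Tx+\frac12\sum_{i=1}^{K+1}\Lambda^{-i}(x^{(i)})^2,$$
where $x^{(i)}$ is the $i$-th component of $x$. Let $\Lambda\to\infty$, and choose for each $\Lambda$ any sequence as in the statement. We show by induction that $\|x_k\|=O(\Lambda^k)$ for $k\le K$.

Assume this for $k-1$. Then $g_{k-1}^{(i)}=a_i+o(1)$ for $i\ge k$, so $\|g_{k-1}\|\ge q^{k-1}-o(1)$. Suppose that $\|x_k\|/\Lambda^k\to\infty$ along a subsequence. From $f_k\le0$ we get $(x_k^{(i)})^2\le2\Lambda^i\|x_k\|$. Hence the first $k$ components of $s=x_k-x_{k-1}$ are $o(\|s\|)$, and
$$\frac{-g_{k-1}^Ts}{\|g_{k-1}\|\|s\|}\le\frac{q^k}{q^{k-1}}+o(1)<c .$$
This contradicts (1.3), and the induction is complete.

It follows that $g_k^{(i)}=a_i+o(1)$ for $i>k$, so $\|g_k\|\ge q^k-o(1)$, while $\|g_0\|=1$. Since the sequences were arbitrary, every sufficiently large $\Lambda$ has the required property. □

A quadratic satisfies (A2) with every $L_2>0$. Part (b) therefore shows that the logarithmic term in (3.3) cannot be removed, even with complete knowledge of $f$ and an arbitrary window $\bar M$. For the angle $45^\circ$ of [15], the best factor that can be guaranteed is $2^{-k/2}$.

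## 4. A Third Order Method

To reach the exponent $4/3$, we must travel a distance of order $\|g_k\|^{1/3}$ in a few steps. The difficulty is that the cubic term of the model may be large and positive in all permitted directions. It is then negative in the opposite directions, so we try to reverse the gradient by stepping past the minimizer along the search direction. Each failed attempt will increase the gradient norm by a fixed factor, which cannot happen often.

We call a step from $p$ to $q\ne p$ *$(\theta,\delta_0)$-admissible* for a function $P$ if $q-p$ makes an angle of at most $\theta$ with $-\nabla P(p)$ and
$$P(q)\le P(p)-\delta_0\|\nabla P(p)\|\|q-p\|.$$
For symmetric forms we write $H[v]=H[v,v]$ and $T[v]=T[v,v,v]$.

**Lemma 4.1** *For every $\theta\in(0,\pi/2)$ there are $\delta_0,\eta_0,t_0\in(0,1)$ and $C_0>0$ with the following property. Let $P(v)=g^Tv+\frac12H[v]+\frac16T[v]$ on $\mathbf R^n$, with $\|g\|=1$. Then there is a path $0=z_0,z_1,\dots,z_J$ of $(\theta,\delta_0)$-admissible steps in the ball $\|v\|\le2$, with $\|\nabla P(z_j)\|\ge1/2$ for $j<J$, such that either*

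(i) *$J=1$ and $\|\nabla P(z_1)\|\le\eta_0$, or*

(ii) *the path has length at least $t_0$ and $J\le C_0\log(2+\|H\|+\|T\|)$.*

**Proof.** We choose positive constants $a,r,R,t_1,t_2,t_0$ in this order, each sufficiently small in terms of $\theta$ and its predecessors. The letter $C$ denotes constants that depend only on $a$ and $r$, and $O(a)$ hides absolute constants. All steps below will be $(O(a),a^3/4)$-admissible.

*Part 1: a first attempt.* Put $\eta_0=(1+\cos a)/2$. Minimize $P(v)+\eta_0\|v\|$ subject to $\|v\|\le t_0$ and $-g^Tv\ge\|v\|\cos a$. The minimum is negative. So a minimizer has the form $te_0$ with $t>0$ and $\|e_0\|=1$, and the step to it is admissible. If it is an interior point, (i) holds. If $t=t_0$, (ii) holds.

In the remaining case $-g^Te_0=\cos a$, and the negativity of the minimum gives
$$H[e_0]+\tfrac t3T[e_0]<-(1-\cos a)/t_0. \tag{4.1}$$
Define
$$\tau=\max_{\|w\|=1}\big(r|T[w]|-H[w]\big)\le\|H\|+\|T\|,$$
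and let $u$ be a maximizer. Then
$$r|T[v]|\le\|v\|\big(H[v]+\tau\|v\|^2\big)\qquad\text{for all }v. \tag{4.2}$$
By (4.1), $\tau>(1-\cos a)/t_0$, so the choice of $t_0$ makes $\tau$ as large as we need. By (4.1) and (4.2), $H[e_0]\le\frac{t_0}{3r}(H[e_0]+\tau)$. Hence
$$H[e_0]\le a^2\tau/4. \tag{4.3}$$

*Part 2: strong negative curvature.* Suppose that $H[w]\le-\tau/2$ for a unit vector $w$. Choose its sign so that $H[e_0,w]\le0$, and put $z=e_0+aw$. Then $H[z]\le-a^2\tau/4$, and (4.2) gives $|T[z]|\le2\tau/r$. For $t=a^2r/4$ we obtain $P(tz)\le t\,g^Tz$, and the step to $tz$ gives (ii).

We may therefore assume that all eigenvalues of $H$ exceed $-\tau/2$. Put $\Theta=|T[u]|$. Since $r\Theta=\tau+H[u]$, we have
$$\tau\le2r\Theta,\qquad H[u]\le r\Theta. \tag{4.4}$$

*Part 3: elimination of large eigenvalues.* Define the norm $N(v)=(H[v]/\tau+2\|v\|^2)^{1/2}\ge\|v\|$. By (4.2), $|T[v]|\le(\tau/r)N(v)^3$. Polarization gives
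$$|T[v,v',v'']|\le C\tau N(v)N(v')N(v''). \tag{4.5}$$
Let $V$ be spanned by the eigenvectors of $H$ with eigenvalues at most $\tau/a^2$, and let $W=V^\perp$. Then $N(v)\le2\|v\|/a$ on $V$, and $\|y\|\le aN(y)$ on $W$. By (4.3) and the lower bound on the eigenvalues, the component of $e_0$ in $W$ has norm at most $a$. Hence that of $g$ has norm at most $2a$.

For $N(p)\le R$, (4.5) yields
$$\nabla^2P(p)[v]\le2\tau N(v)^2\ \ (v\in\mathbf R^n),\qquad\nabla^2P(p)[y]\ge\tfrac\tau2N(y)^2\ \ (y\in W). \tag{4.6}$$
Call $p$ *relaxed* if $\nabla P(p)\in V$. Suppose that $N(q)\le R/2$ and that the form $y\mapsto\nabla P(q)^Ty$ on $(W,N)$ has norm $\tau\beta$ with $\beta<R/8$. By (4.6), the minimizer $y$ of $P(q+y)$ over $\{y\in W:N(y)\le R/2\}$ satisfies
$$N(y)\le4\beta,\qquad\tau\beta^2/4\le P(q)-P(q+y)\le\tau\beta^2. \tag{4.7}$$
It is an interior minimizer, so $q+y$ is relaxed.

For $q=0$ we have $\beta\le2a^2/\tau$. We obtain a relaxed point $p_0\in W$ with
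$$P(p_0)\le0,\quad N(p_0)\le\frac{8a^2}\tau,\quad\|p_0\|\le\frac{8a^3}\tau,\quad\|\nabla P(p_0)-g\|\le3a. \tag{4.8}$$
For the last bound, note that $Hp_0\in W$. By (4.5), $\nabla P(p_0)$ therefore differs from the projection of $g$ onto $V$ by at most $C/\tau$. We shall build the path from $p_0$ and replace $p_0$ by $0$ at the end.

*Part 4: stepping past the minimizer.* Let $p$ be relaxed, with $N(p)\le t_1$ and $G=\|\nabla P(p)\|>0$. Put $e=-\nabla P(p)/G\in V$. Let $\bar e\in e+W$ satisfy $\nabla^2P(p)[\bar e,y]=0$ for all $y\in W$. Since $H[e,y]=0$, (4.5) and (4.6) give $N(\bar e-e)\le Ct_1$.

On $W$ we have $\nabla P(p+t\bar e)^Ty=\frac{t^2}2T[\bar e,\bar e,y]$. The norm of this form is $\tau bt^2$ for some $b\le C$. For $0\le t\le t_1$, (4.7) provides a relaxed point $p(t)=p+t\bar e+y(t)$ with $N(y(t))\le4bt^2$ and
$$P(p(t))-P(p)=-Gt+S(t),\qquad S(t)=h_2t^2+h_3t^3-E(t).$$
Here $h_2=\frac12\nabla^2P(p)[\bar e]$, $h_3=\frac16T[\bar e]$, and $E$ is continuous with
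$$\tau b^2t^4/4\le E(t)\le\tau b^2t^4. \tag{4.9}$$
Moreover $N(p(t)-p-te)\le Ct_1t\le at$. The step from $p$ to $p(t)$ is thus $(O(a),a^3/2)$-admissible whenever
$$S(t)\le(1-a^3)Gt. \tag{4.10}$$

If (4.10) holds at $t=t_1$ or $t=t_2$, we take this step and end the path. Otherwise, since $S(t)/t\to0$ as $t\to0$, equality holds in (4.10) for some $t\in(0,t_2)$. Fix such a $t$ and put $p^+=p(t)$. By (4.6), $S(t)\le\tau N(\bar e)^2t^2\le5\tau t^2/a^2$, so
$$t\ge a^2G/(6\tau). \tag{4.11}$$

Put $\mu=S(t)/t^2=(1-a^3)G/t$. From $S(t_1)>0$ and (4.9) we get
$$\tau b^2t_1^2/4\le h_2+h_3t_1\le\mu+h_3(t_1-t)+\tau b^2t^2 .$$
As $t\le t_1/4$, this implies
$$h_3\ge\tau b^2t_1/8-2\mu/t_1. \tag{4.12}$$
Because $p^+$ is relaxed, $\nabla P(p^+)^Te=\nabla P(p^+)^T\bar e$. Writing $y=y(t)$ and using (4.5), we find
$$\begin{aligned}\nabla P(p^+)^Te&=-G+2h_2t+3h_3t^2+t\,T[\bar e,\bar e,y]+\tfrac12T[\bar e,y,y]\\&\ge-G+2\mu t+h_3t^2-C\tau b^2t^3 .\end{aligned}$$
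We may assume that $Ct_2\le t_1/8$ and $t_2\le a^3t_1$. Then (4.12) gives
$$\nabla P(p^+)^Te\ge-G+2\mu t(1-t/t_1)\ge(1-4a^3)G. \tag{4.13}$$

*Part 5: growth or reversal.* If the angle between $\nabla P(p^+)$ and $e$ is at least $a$, then (4.13) yields
$$\|\nabla P(p^+)\|\ge\frac{1-4a^3}{\cos a}\,G\ge(1+a^2/4)G. \tag{4.14}$$
In this case we step to $p^+$ and repeat Part 4 from there.

Suppose that the angle is less than $a$. The cubic $\lambda\mapsto T[e+\lambda u]$ has leading coefficient $\pm\Theta$. By Chebyshev's bound, a monic cubic has maximum modulus at least $a^3/4$ on $[-a,a]$. Thus some $z=e+\lambda u$ with $|\lambda|\le a$ satisfies $|T[z]|\ge a^3\Theta/4$.

By (4.4), $\tau N(z)^2\le17r\Theta/a^2$. Taking $r\le a^5/408$, we obtain from (4.6)
$$\nabla^2P(q)[z]\le|T[z]|/3\qquad(q=p,\ p^+).$$
If $T[z]<0$, then $P(p+z)\le P(p)+\nabla P(p)^Tz$, and we end the path by stepping from $p$ to $p+z$. If $T[z]>0$, then $P(p^+-z)\le P(p^+)-\nabla P(p^+)^Tz$, and we end it by stepping to $p^+$ and then to $p^+-z$. In both cases the last step is $(O(a),1/2)$-admissible and has length at least $1/2$.

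*Part 6: completion of the path.* Start from $p_0$ and repeat Parts 4 and 5. We also end the path as soon as the parameters $t$ used so far add up to at least $t_2$. Every point from which Part 4 starts then satisfies $N(p)\le N(p_0)+3t_2/a\le t_1$, as required.

At such a relaxed point, (4.5) and the definition of $V$ give $\|\nabla P(p)\|\le1+C\tau$. By (4.8) and (4.14), the path ends after at most $C\log\tau$ steps. Its length is at least $t_2/2$, and it lies in the ball of radius $2$. By (4.8), (4.13) and (4.14), the gradient norm is at least $1/2$ at the start of every step.

Finally, the first step has length at least $a^2/(8\tau)$, either by (4.11) or because $\tau$ is large. By (4.8), $\|p_0\|$ is at most $64a$ times this length. Replacing $p_0$ by $0$ therefore changes the first step and its initial gradient by relative amounts $O(a)$, and it does not lower the initial value of $P$. The resulting path satisfies (ii). □

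**Theorem 4.1** *For every $c\in(0,1)$ there are $\delta_c>0$ and a deterministic method with the following properties under* (A0)–(A3)*. The method uses $L_3>0$ and evaluates derivatives of order at most three, only at its iterates. Its steps $d_k=x_{k+1}-x_k$ satisfy* (1.3) *and $f_{k+1}\le f_k+\delta_c\,g_k^Td_k$. Moreover,*
$$K_\varepsilon=O\big(\varepsilon^{-4/3}\log(1/\varepsilon)\big)\qquad(\varepsilon\to0).$$

**Proof.** Take the constants of Lemma 4.1 for the angle $\theta/2$, and let $\omega>0$ be small in terms of them and of $\theta$. The method proceeds in phases. At the initial point $x$ of a phase, put $G=\|\nabla f(x)\|>\varepsilon$ and
$$\rho=(\omega G/L_3)^{1/3},\qquad\Phi(v)=\frac{f(x+\rho v)-f(x)}{\rho G}.$$
Let $P$ be the cubic Taylor polynomial of $\Phi$ at $0$. The iterates of the phase are the points $x+\rho z_j$ given by Lemma 4.1.

By (A3), $\|\nabla\Phi(v)-\nabla P(v)\|\le\omega\|v\|^3/6\le2\omega$ for $\|v\|\le2$. Hence the changes of $\Phi$ and $P$ along a step differ by at most $2\omega$ times its length. Since $\|\nabla P(z_j)\|\ge1/2$, every step is $(\theta,\delta_0/2)$-admissible for $\Phi$ when $\omega$ is small. This proves the conditions on the steps, with $\delta_c=\delta_0/2$.

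A phase of type (i) is a single step that multiplies the gradient norm by at most $\eta_0+2\omega<1$. By (3.1), only $O(\log(1/\varepsilon))$ such phases can occur in succession.

A phase of type (ii) lowers $f$ by at least $\delta_0t_0\rho G/8$, so there are $O(\Delta L_3^{1/3}\varepsilon^{-4/3})$ of them. Each has $O(\log(1/\varepsilon))$ steps, because
$$\|\nabla^2\Phi(0)\|\le L_1\rho/G=O(\varepsilon^{-2/3}),\qquad\|\nabla^3\Phi(0)\|\le L_2\rho^2/G=O(\varepsilon^{-1/3}).$$
The bound on $K_\varepsilon$ follows. □

For small $\varepsilon$, the hard functions of [3] with $p=3$ also satisfy (A1) and (A2) with fixed constants. Thus the exponent $4/3$ is optimal. Theorem 4.1 counts iterations and evaluations only. Its construction solves global optimization problems for cubic polynomials, and we do not claim that it is practical.

## 5. Conclusion

We have shown that, under the Lipschitz conditions stated above, an arbitrarily strict angle condition leaves the complexity exponents $7/4$, $3/2$ and $4/3$ intact and permits Q-quadratic convergence. On convex functions it limits the guaranteed reduction of the gradient norm to the factor $c$ per step, and this limit is exact. The bound $\|d_k\|\le C\|g_k\|$, which often accompanies the angle condition, is the more serious restriction, since it alone forces the order $\varepsilon^{-2}$.

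We do not know whether the logarithm in Theorem 4.1 is necessary, or whether the exponent $(p+1)/p$ can be reached under (1.3) for $p\ge4$. Our results are theoretical, and a numerical study of Algorithm 2.2 remains to be done.
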